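# Inertial reflected–forward–backward splitting for accretive operators, and a nearly Hilbertian norm for which all consistent explicit constant-coefficient methods fail

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H06, 47J25, 46B20, 65L20

**Keywords:** Accretive operator; Inertial method; Reflected–forward–backward algorithm; Relaxed η-α-monotonicity; Uniformly convex space

## Abstract

Izuchukwu, Reich and Shehu raised the question whether their inertial reflected–forward–backward algorithm extends to relaxed η-α-monotone operators. We study it for $\eta(x,y)=J(x-y)$, where $J$ is the duality map of an equivalent smooth norm on a Hilbert space, that is, for accretive operators. We first prove weak convergence for small step sizes and inertial parameters, provided that $J$ is Lipschitz and strongly monotone and, when the set-valued operator is nonzero, satisfies a second-order regularity condition. Our main result shows that without such regularity the extension can fail, for this algorithm and for a whole class of others. For each $\varepsilon>0$ we construct a single uniformly convex and uniformly smooth norm on $\ell_2$, within a factor $1+\varepsilon$ of the Hilbert norm, for which every consistent explicit method with constant coefficients fails on some strongly accretive operator with arbitrarily small Lipschitz constant. This covers the extragradient, Tseng, forward-reflected–backward and reflected–forward–backward algorithms with any constant step size, as well as their consistent variants with finitely many constant inertial parameters.

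## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given $A:\mathcal H\to2^{\mathcal H}$ and $B:\mathcal H\to\mathcal H$, we consider the inclusion problem

$$\text{find } \hat x\in\mathcal H \text{ such that } 0\in(A+B)\hat x. \tag{1.1}$$

For maximal monotone $A$, the forward–backward algorithm [1,2] solves (1.1) when $B$ is cocoercive, but it can diverge when $B$ is only monotone and $L$-Lipschitz. Several algorithms dispense with cocoercivity and keep a constant step size $\gamma$ of order $1/L$. They include Tseng's forward–backward–forward (FBF) algorithm [3], the forward-reflected–backward (FRB) algorithm [4], and the reflected–forward–backward (RFB) algorithm [5,6]

$$x_{n+1}=(I+\gamma A)^{-1}\big(x_n-\gamma B(2x_n-x_{n-1})\big). \tag{1.2}$$

Last-iterate rates for (1.2) are given in [7], and a linear example in [8] shows that it can fail once $\gamma L\ge1/2$. Izuchukwu, Reich and Shehu [9] added two inertial terms to (1.2) and proved weak convergence.

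**Beyond monotonicity.** In [9, Remark 3.3] the authors consider replacing $A$ or $B$ by an operator that is relaxed η-α-monotone in the sense of Fang and Huang [10]:

$$\langle Bx-By,\eta(x,y)\rangle\ge\alpha(x-y). \tag{1.3}$$

They explain where their proof breaks down and leave convergence open. A classical instance of (1.3) is $\eta(x,y)=J(x-y)$ and $\alpha=0$, where $J$ is the duality map of another norm. Then (1.3) says that $B$ is accretive. Since (1.2) makes no reference to a norm, one may hope that it still converges when the norm is well behaved.

The proximal point algorithm does converge weakly in every uniformly convex space with a Fréchet differentiable norm [11]. Less is known for algorithms that evaluate $B$ explicitly. The forward–backward theory in uniformly convex and $q$-uniformly smooth spaces [12] assumes an analogue of cocoercivity. For strongly accretive operators in general norms, forward steps converge if the step size shrinks with the modulus of strong accretivity [13]. Banach space results such as [14] treat a different problem, in which the operators map into the dual space.

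In this paper we obtain a positive and a negative answer.

1. Suppose that $J$ is Lipschitz and strongly monotone and, if $A\ne0$, satisfies the second-order bound (3.2). Then the algorithm of [9] converges weakly on solvable problems with m-accretive $A$ and accretive $L$-Lipschitz $B$, provided that $\gamma L$ and the inertial parameters are small in terms of the norm alone (Theorem 3.1).

2. There is a single uniformly convex and uniformly smooth norm on $\ell_2$, as close to the Hilbert norm as we wish, for which **every** consistent explicit method with constant coefficients (Definition 2.1) fails, however small its step size (Theorem 4.1). It fails with $A=0$ and a strongly accretive Lipschitz $B$. If the method converges for all strongly monotone $L$-Lipschitz operators on the Euclidean plane, the failure is an attracting periodic orbit.

Thus the removal of cocoercivity at a constant step size does not survive arbitrarily small perturbations of the norm. Within this class of methods, no finite number of additional forward evaluations, reflections or inertial terms restores it.

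The closest negative results known to us are the barriers of Bolley and Crouzeix [15] and Spijker [16]. These concern the preservation of positivity or contractivity, and losing those properties does not by itself prevent convergence. We use a loss of positivity in the spirit of [15] and turn it into a spurious attractor. Our norm is built from extremal norms of switched linear systems, as in [17]. The proof of weak convergence uses the almost-orbit idea of [18].

## 2. Preliminaries

Let $\|\cdot\|$ be an equivalent norm on $\mathcal H$ for which $\Phi=\frac12\|\cdot\|^2$ is Fréchet differentiable. Its duality map $J=\nabla\Phi$ satisfies $\langle Jx,x\rangle=\|x\|^2$ and $\langle Jx,y\rangle\le\|x\|\|y\|$.

For $\mu\ge0$, an operator $A$ is *$\mu$-accretive* if

$$\langle a-a',J(x-x')\rangle\ge\mu\|x-x'\|^2\qquad\text{whenever } a\in Ax,\ a'\in Ax'.$$

This is (1.3) with $\alpha(z)=\mu\|z\|^2$. We say *accretive* if $\mu=0$ and *strongly accretive* if $\mu>0$. Lipschitz constants always refer to $|\cdot|$.

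An accretive $A$ is *m-accretive* if $I+tA$ is onto for some, equivalently all, $t>0$. Its resolvents are then single-valued and nonexpansive for $\|\cdot\|$; see [19]. If in addition $B$ is accretive and Lipschitz, then $A+B$ is m-accretive, because $x\mapsto(I+tA)^{-1}(z-tBx)$ is a strict contraction for small $t$.

**Lemma 2.1** (Reich [11]). *In a uniformly convex Banach space with a Fréchet differentiable norm, the iterates of a resolvent of an m-accretive operator that has a zero converge weakly to a zero.*

When $A=0$, the resolvent is the identity, and the algorithms above become general linear methods in the sense of [20]. Real matrices act on tuples of vectors in the usual way, and $\mathbf 1=(1,\dots,1)^{\top}$.

**Definition 2.1.** An *explicit method with constant coefficients* has states $z_n\in\mathcal H^m$ and stages $Y_n\in\mathcal H^s$ satisfying

$$Y_n=Uz_n+QF_n,\qquad z_{n+1}=Vz_n+WF_n, \tag{2.1}$$

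with $F_{n,l}=BY_{n,l}$ for $1\le l\le s$. Here $U,V,W,Q$ are fixed real matrices and $Q$ is strictly lower triangular. The method is *consistent* if the following conditions hold.

(a) The number $1$ is an algebraically simple eigenvalue of $V$, with an eigenvector $\mathbf v$ such that $U\mathbf v=\mathbf 1$.

(b) If $\mathbf v^*$ is the left eigenvector with $\mathbf v^*\mathbf v=1$, then the weights $\boldsymbol\tau=(\tau_1,\dots,\tau_s)=-\mathbf v^*W$ have a nonzero sum $\tau$.

An orbit *converges to $p$* if $z_n\to\mathbf vp$.

The number $\tau$ is the effective step size. The extragradient and FBF algorithms have $m=1$, $s=2$ and $\boldsymbol\tau=(0,\gamma)$. The FRB algorithm has the state $(x_n,Bx_{n-1})$, with $\mathbf v=(1,0)^\top$ and $\tau=\gamma$. All consistent explicit Runge–Kutta methods are also included.

If $B$ is multiplication by a scalar $b$, then $z_{n+1}=S(b)z_n$, where

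$$S(b)=V+bW(I-bQ)^{-1}U.$$

For a consistent method,

$$G(\xi):=-Q-U(\xi I-V)^{-1}W=\frac{\mathbf 1\boldsymbol\tau}{\xi-1}+G_0(\xi), \tag{2.2}$$

where $G_0$ is analytic near $1$ and $G_0(1)$ is real. We define the *abscissae* by

$$(c_1,\dots,c_s)^\top=c_0\mathbf 1+\tau^{-1}G_0(1)\mathbf 1, \tag{2.3}$$

choosing $c_0\in\mathbb R$ so that none of $c_1,\dots,c_s$ is an integer.

## 3. The algorithm and weak convergence

We work under the following assumptions.

**Assumption 3.1.**

(a) $A$ is m-accretive.

(b) $B$ is $L$-Lipschitz and $\mu$-accretive for some $\mu\ge0$.

(c) Problem (1.1) has a solution.

**Assumption 3.2.** There is $\Lambda\ge1$ such that, for all $x,y\in\mathcal H$,

$$|Jx-Jy|\le\Lambda|x-y|,\qquad\langle Jx-Jy,x-y\rangle\ge\Lambda^{-1}|x-y|^2. \tag{3.1}$$

Moreover, either $A=0$, or for all $x,v,w\in\mathcal H$,

$$|x|\,|J(x+v+w)-J(x+v)-J(x+w)+Jx|\le\Lambda|v||w|. \tag{3.2}$$

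**Algorithm 1** (Inertial RFB algorithm [9]). Fix $\gamma>0$, real numbers $\theta,\delta$, and $x_{-1},x_0,x_1\in\mathcal H$. For $n\ge1$, compute

$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\ y_n=2x_n-x_{n-1},\\ x_{n+1}=(I+\gamma A)^{-1}(w_n-\gamma By_n).\end{cases}$$

**Remark 3.1.** Given (3.1), condition (3.2) holds with a possibly larger $\Lambda$ if $\Phi$ is $C^3$ away from $0$ and its third derivative is bounded on the unit sphere. Indeed, use homogeneity when $|v|,|w|\le|x|/4$, and (3.1) otherwise. A non-Hilbertian example on $\ell_2$ is $\|x\|^4=|x|^4+\sum_kx_k^4$.

Put $\sigma=|\theta|+|\delta|+\gamma L$, $\lambda=1-\theta-\delta$, $v_n=x_n-x_{n-1}$ and

$$\rho_n^2=|v_{n+1}|^2+|v_n|^2+|v_{n-1}|^2+|v_{n-2}|^2.$$

In this section, the constants $C$ and those implied by $O(\cdot)$ depend only on $\Lambda$.

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\sigma\le1/2$ and $N\ge2$. Suppose that*

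$$\bar x_{n+1}=\big(I+\tfrac\gamma\lambda(A+B)\big)^{-1}\bar x_n,\qquad n\ge N,$$

*and put $d_n=x_n-\bar x_n$, $u_n=y_n-\bar x_{n+1}$ and $e_n=\sigma\rho_n(\rho_n+|\bar x_{n+1}-\bar x_n|)$. Then there are numbers $a_n$ such that, for $n\ge N$,*

$$|a_n-\lambda\Phi(d_n)|\le C\sigma\big(|d_n|^2+|v_n|^2+|v_{n-1}|^2\big), \tag{3.3}$$

$$a_{n+1}-a_n+\frac1{4\Lambda}|d_{n+1}-d_n|^2+\gamma\mu\|u_n\|^2\le Ce_n. \tag{3.4}$$

**Proof.** Set $m_n=(\theta+\delta)v_n+\delta v_{n-1}$ and $\beta_n=\gamma(By_n-B\bar x_{n+1})$. Then $x_{n+1}-w_n=\lambda v_{n+1}+m_{n+1}-m_n$. Accretivity of $A$ at $x_{n+1}$ and $\bar x_{n+1}$ gives

$$\langle\lambda(d_{n+1}-d_n)+m_{n+1}-m_n+\beta_n,\,Jd_{n+1}\rangle\le0. \tag{3.5}$$

By (3.1),

$$\langle d_{n+1}-d_n,Jd_{n+1}\rangle\ge\Phi(d_{n+1})-\Phi(d_n)+\frac1{2\Lambda}|d_{n+1}-d_n|^2,$$

$$\langle m_{n+1}-m_n,Jd_{n+1}\rangle=\langle m_{n+1},Jd_{n+1}\rangle-\langle m_n,Jd_n\rangle+O(e_n).$$

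Also $\langle\beta_n,Ju_n\rangle\ge\gamma\mu\|u_n\|^2$, and $d_{n+1}=u_n+h$ with $h=v_{n+1}-v_n$. We claim that, for suitable numbers $T_n$,

$$\langle\beta_n,J(u_n+h)-Ju_n\rangle=T_{n+1}-T_n+O(e_n). \tag{3.6}$$

Suppose first that $A=0$. Then $\beta_n=w_n-x_{n+1}+\lambda(\bar x_{n+1}-\bar x_n)$, and

$$h=\theta(v_n-v_{n-1})+\delta(v_{n-1}-v_{n-2})-\gamma(By_n-By_{n-1})=O(\sigma\rho_n).$$

Hence (3.6) holds with $T_n=0$.

Suppose next that (3.2) holds. Write $\Delta(u,v)=J(u+v)-Ju$ and $T_n=\langle\beta_{n-1},\Delta(u_{n-1},v_n)\rangle$. We have

$$J(u_n+h)-Ju_n=\Delta(u_n,v_{n+1})-\Delta(u_n+h,v_n).$$

Two applications of (3.2) at the point $u_n$ yield

$$|u_n|\,|\Delta(u_n+h,v_n)-\Delta(u_{n-1},v_n)|\le\Lambda|v_n|\big(|h|+|u_n-u_{n-1}|\big).$$

Since $|\beta_n|\le\gamma L|u_n|$ and $|\beta_n-\beta_{n-1}|\le\gamma L(|y_n-y_{n-1}|+|\bar x_{n+1}-\bar x_n|)$, we again obtain (3.6).

In either case, define $a_n=\lambda\Phi(d_n)+\langle m_n,Jd_n\rangle+T_n$. Substitution in (3.5) gives (3.4), because $\lambda\ge1/2$. Inequality (3.3) follows from $u_{n-1}=d_n-v_n+v_{n-1}$. □

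**Theorem 3.1.** *There is $\sigma_0=\sigma_0(\Lambda)>0$ with the following property. If Assumptions 3.1 and 3.2 hold and $|\theta|+|\delta|+\gamma L\le\sigma_0$, then the iterates of Algorithm 1 converge weakly to a solution of (1.1). If $\mu>0$, they converge R-linearly.*

**Proof.** Apply Lemma 3.1 with $\bar x_n\equiv p$, where $p$ is a solution, and put

$$E_n=a_n+\frac1{16\Lambda}\big(3|v_n|^2+2|v_{n-1}|^2+|v_{n-2}|^2\big).$$

For small $\sigma_0$, (3.3) shows that $E_n$ is comparable to $|x_n-p|^2+|v_n|^2+|v_{n-1}|^2+|v_{n-2}|^2$, and (3.4) gives

$$E_{n+1}\le E_n-\frac{\rho_n^2}{32\Lambda}-\gamma\mu\|y_n-p\|^2.$$

Thus $R=\sup_n|x_n-p|<\infty$ and $\sum_n\rho_n^2<\infty$. Moreover, $E_n\le C(\rho_n^2+\|y_n-p\|^2)$ and $\gamma\mu\le\Lambda^2\sigma$. Hence $E_{n+1}\le(1-\gamma\mu/C)E_n$, which proves the assertion for $\mu>0$.

For weak convergence, apply Lemma 3.1 with $\bar x_N=x_N$. Accretivity of $A+B$ gives $\langle\bar x_{n+1}-\bar x_n,J(\bar x_{n+1}-p)\rangle\le0$, so that

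$$\sum_{n\ge N}|\bar x_{n+1}-\bar x_n|^2\le2\Lambda\Phi(x_N-p)\le CR^2.$$

Let $t_N^2=\sum_{n\ge N}\rho_n^2$. Summing (3.4), and using (3.3) and $d_N=0$, we find

$$\varepsilon_N^2:=\sup_{n\ge N}|x_n-\bar x_n|^2\le Ct_N(t_N+R)\to0\qquad(N\to\infty).$$

The norm is uniformly convex by (3.1). By Lemma 2.1, $\bar x_n$ converges weakly to a solution $p_N$. Every weak cluster point of $\{x_n\}$ lies within $\varepsilon_N$ of $p_N$. There is therefore only one such point, and it belongs to the closed solution set. □

## 4. A norm for which no consistent explicit method works

The construction rests on the following mechanism. A linear filter with a positive impulse response never undershoots after a step input. For any explicit method, however, some such filter has a numerical response that does. We attach $K$ copies of this filter to a slow rotation and feed back only the undershoot. The numerical orbit then receives an outward push of order $K^{-19/10}$ per step, which exceeds the numerical damping of order at most $K^{-2}$. Positivity of the filter makes the whole operator accretive for a nearly Euclidean norm.

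In Lemmas 4.1 and 4.3 we fix a consistent explicit method for which $S(1)$ has spectral radius less than $1$.

### 4.1. The undershoot

On real sequences $r=(r_0,r_1,\dots)$, define

$$Mr=r-\tfrac12(0,r_0,r_1,\dots),\qquad\mathbf e=(1,0,0,\dots),\qquad\mathbf h=M^{-1}\mathbf e=(2^{-j})_{j\ge0}.$$

Since $M$ is lower triangular, we use the same letters for the truncations to $\mathbb R^{D+1}$. For $a\in\mathbb R^{D+1}$, put $\langle a,r\rangle=\sum_{j\le D}a_jr_j$. Call $a$ *positive* if $a_D>0$ and

$$\langle a,e^{-tM}\mathbf e\rangle=e^{-t}\sum_{j=0}^Da_j\frac{(t/2)^j}{j!}>0\qquad\text{for all } t\ge0. \tag{4.1}$$

The positive vectors form an open set. Integrating (4.1) shows that they satisfy $\langle a,\mathbf h\rangle>0$.

For $n\in\mathbb Z$, let $\chi_{n,l}=1$ if $n+c_l>0$, and $\chi_{n,l}=0$ otherwise. The *step response* is the sequence-valued solution of (2.1) with

$$F_{n,l}=MY_{n,l}-\chi_{n,l}\mathbf e$$

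that vanishes for all sufficiently negative $n$. Because the method is explicit, each $Y_{n,l}$ is finitely supported.

For large $n$, the difference $z_n-\mathbf v\mathbf h$ obeys a homogeneous recursion. After truncation, its matrix is block triangular with diagonal blocks $S(1)$. Consequently,

$$z_n\to\mathbf v\mathbf h\quad\text{and}\quad Y_{n,l}\to\mathbf h\quad\text{geometrically in each coordinate as } n\to\infty. \tag{4.2}$$

For positive $a$ and $t>0$, define

$$\Gamma_l^+=\sum_{n\in\mathbb Z}\min\{\langle a,Y_{n,l}\rangle+t,0\},\qquad\Gamma_l^-=\sum_{n\in\mathbb Z}\min\{\langle a,\mathbf h-Y_{n,l}\rangle+t,0\},$$

and $\Gamma(a,t)=\sum_l\tau_l(\Gamma_l^++\Gamma_l^-)$. By (4.2), these sums are locally finite in $(a,t)$, so $\Gamma$ is continuous.

**Lemma 4.1.** *There are $D\ge1$, a positive $a\in\mathbb Q^{D+1}$ and $t_0>0$ such that $\Gamma(a,t_0)\ne0$.*

**Proof.** Since $\mathbf h$ is not finitely supported, (4.2) shows that each $Y\notin\mathbb R\mathbf e$ occurs only finitely often among the $Y_{n,l}$. Let $w(Y)$ be the sum of the weights $\tau_l$ over these occurrences.

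Summing $\mathbf v^*z_{n+1}-\mathbf v^*z_n=-\boldsymbol\tau F_n$ gives

$$\mathbf h=\sum_{n,l}\tau_l(\chi_{n,l}\mathbf e-MY_{n,l}),$$

with absolute convergence in each coordinate. The terms vanish for very negative $n$. For large $n$ we have $\chi_{n,l}=1$ and $Y_{n,l}\notin\mathbb R\mathbf e$. Therefore

$$\mathbf h-\sum_{Y\notin\mathbb R\mathbf e}w(Y)(\mathbf e-MY)$$

is finitely supported. As $\mathbf h$ is not, there is $Y^*\notin\mathbb R\mathbf e$ with $w(Y^*)\ne0$. Let $j^*\ge1$ be the index of its last nonzero coordinate.

Let $\mathcal Y$ be the family of all $Y_{n,l}$ and all $\mathbf h-Y_{n,l}$. No member of the second kind equals $Y^*$, since none is finitely supported. As $n\to\pm\infty$, the members tend to $0$ or $\mathbf h$, and both limits differ from $Y^*$ within the coordinates $0,\dots,j^*+1$. We can therefore choose $D>j^*$ so that every member of $\mathcal Y$ other than $Y^*$ differs from $Y^*$ within the coordinates $0,\dots,D$.

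The open set of positive $a\in\mathbb R^{D+1}$ with $\langle a,Y^*\rangle<0$ is nonempty. Indeed, take $a_0=1$, choose $a_{j^*}$ to make the pairing negative, take $a_D$ large, and set the other coordinates equal to zero.

Avoiding countably many hyperplanes, choose $a$ in this set so that $\langle a,Y\rangle\ne\langle a,Y^*\rangle$ for all members $Y\ne Y^*$ of $\mathcal Y$. The piecewise affine function $\Gamma(a,\cdot)$ then changes slope by $-w(Y^*)$ at $t=-\langle a,Y^*\rangle$. Hence it is nonzero at some $t_0>0$. By continuity, $a$ may be replaced by a nearby rational vector. □

### 4.2. The finite-dimensional norms

Fix a positive $a\in\mathbb R^{D+1}$. For an integer $K$, put

$$\omega=\frac{2\pi}K,\qquad\zeta=e^{i\omega},\qquad\kappa_1=K^{-3/10},\qquad\kappa_2=K^{-3/5},\qquad\mu=K^{-2}.$$

Let $\mathcal H_{a,K}=\mathbb C\times(\mathbb R^{D+1})^K$ with its real Euclidean structure. Write its elements as $x=(u,r)$, where $r=(r^k)_{k\in\mathbb Z/K\mathbb Z}$.

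Let $\mathcal F$ be the family of linear maps

$$T(u,r)=\Big(bu+\kappa_2\sum_kq_k\langle a,r^k\rangle\zeta^k,\ \big(Mr^k-\kappa_1p_k\langle u,\zeta^k\rangle\mathbf e\big)_k\Big)$$

whose parameters satisfy

$$p_k,q_k\in[0,1],\qquad\sum_kp_k\le4\sqrt K,\qquad\operatorname{Re}(b-2\mu)\ge|b-2\mu|^2. \tag{4.3}$$

This family depends only on $a$ and $K$, and not on a method.

**Lemma 4.2.** *There is $K_0(a)$ such that, for $K\ge K_0(a)$, the space $\mathcal H_{a,K}$ has a smooth norm with the following properties, where $\epsilon_K=K^{-1/50}$.*

(i) *$|x|\le\|x\|\le(1+\epsilon_K)|x|$ and $|Jx-x|\le\epsilon_K|x|$.*

(ii) *$|Jx-Jy|\le2K^5|x-y|$ and $\langle Jx-Jy,x-y\rangle\ge K^{-5}|x-y|^2$.*

(iii) *$|Tx|\le2|x|$ and $\langle Tx,Jx\rangle\ge\mu\|x\|^2$ for every $T\in\mathcal F$.*

**Proof.** Constants in this proof depend only on $a$, and $K$ is large. The operator norm of each $T\in\mathcal F$ is at most

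$$\tfrac32+|a|\kappa_2\sqrt K+2\kappa_1K^{1/4}\le2.$$

*Step 1: stability under switching.* Let $T(t)\in\mathcal F$ be piecewise constant, and let

$$\dot x=-(T(t)-2\mu I)x,\qquad|x(0)|=1. \tag{4.4}$$

We show that $|x(t)|\le1+CK^{-1/20}$ for all $t\ge0$.

The matrix $e^{-t(M-2\mu I)}$ has norm at most $e^{-t/3}$. By (4.1),

$$0\le h(t):=\langle a,e^{-t(M-2\mu I)}\mathbf e\rangle\le|a|e^{-t/3}.$$

Eliminating $r$ by variation of constants gives $\dot u=-\tilde bu-g-f$, where $\tilde b=b(t)-2\mu$,

$$|f(t)|\le|a|K^{-1/10}e^{-t/3},\qquad g(t)=\sum_k\int_0^tP_k(t,t')\langle u(t'),\zeta^k\rangle\zeta^k\,dt',$$

and $P_k(t,t')=\kappa_1\kappa_2q_k(t)p_k(t')h(t-t')$. These kernels satisfy

$$P_k\ge0,\qquad\sum_kP_k(t,t')\le\varrho e^{-(t-t')/3},\qquad\varrho=4|a|K^{-2/5}.$$

Put $E(t)=\sum_k\int_0^tP_k(t,t')\langle u(t'),\zeta^k\rangle^2dt'$. The Cauchy–Schwarz inequality gives $|g|^2\le3\varrho E$. Since $2\xi\xi'\ge\xi'^2-(\xi-\xi')^2$ for real $\xi,\xi'$, nonnegativity of the kernels also gives

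$$2\langle g(t),u(t)\rangle\ge E(t)-\varrho\int_0^te^{-(t-t')/3}|u(t)-u(t')|^2dt'.$$

For $0\le d\le t_1$ we have $\int_d^{t_1}|u(t)-u(t-d)|^2dt\le d^2\int_0^{t_1}|\dot u|^2dt$. Also $\int_0^\infty t^2e^{-t/3}dt=54$. Therefore

$$|u(t_1)|^2-|u(0)|^2\le\int_0^{t_1}\Big(-2\operatorname{Re}\tilde b\,|u|^2-E+54\varrho|\dot u|^2+2|f||u|\Big)dt.$$

Now $|\dot u|^2\le3(|\tilde b|^2|u|^2+3\varrho E+|f|^2)$ and $\operatorname{Re}\tilde b\ge|\tilde b|^2$. Once $162\varrho\le1$, the integrand is at most $|f|^2+2|f||u|$. Taking suprema over finite intervals, we obtain

$$\sup_t|u(t)|\le|u(0)|+CK^{-1/10}.$$

The equation for $r$ gives $|r(t)|\le|r(0)|+6K^{-1/20}\sup_t|u(t)|$. This proves the asserted bound.

*Step 2: an extremal norm.* Let $\nu(x)$ be the supremum of $|x(t)|$ over all $t\ge0$ and all solutions of the differential equation in (4.4) that start at $x$. Then $\nu$ is a norm,

$$|x|\le\nu(x)\le(1+CK^{-1/20})|x|,$$

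and $e^{-t(T-2\mu I)}$ is nonexpansive for $\nu$ whenever $T\in\mathcal F$ and $t\ge0$.

*Step 3: smoothing.* With $\iota=K^{-5}$, define

$$\|x\|^2=\min_y\big\{\nu(y)^2+\iota^{-1}|x-y|^2\big\}+\iota|x|^2.$$

The right-hand side is convex, even, positive away from $0$ and 2-homogeneous, so it is the square of a norm. The function $\Phi$ is a Moreau envelope with parameter $\iota$ plus $\frac\iota2|\cdot|^2$, which proves (ii).

From $|\cdot|\le\nu\le2|\cdot|$ and the Cauchy–Schwarz inequality we get

$$|x|\le\|x\|,\qquad\frac{\nu(x)^2}{1+4\iota}\le\|x\|^2\le(1+\iota)\nu(x)^2. \tag{4.5}$$

In particular, $\|x\|\le(1+e)|x|$ with $e=CK^{-1/20}$. Hence $|Jx|\le(1+e)\|x\|$, and

$$|Jx-x|^2=|Jx|^2-2\|x\|^2+|x|^2\le(2e+e^2)\|x\|^2.$$

This proves (i).

Finally, let $\|x\|=1$, $T\in\mathcal F$ and $\phi(t)=\langle e^{-t(T-2\mu I)}x,Jx\rangle$. Then $\phi(0)=1$, while (4.5) gives $\phi\le1+3\iota$ and $|\phi''|\le C$ on $[0,\infty)$. Taylor's formula at $t=\sqrt\iota$ yields

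$$2\mu-\langle Tx,Jx\rangle=\phi'(0)\le C\sqrt\iota\le\mu.$$

This proves (iii). □

### 4.3. The periodic orbit

**Lemma 4.3.** *Let $a$ be as in Lemma 4.1. For every sufficiently large multiple $K$ of $3$, there is an operator $B$ on $\mathcal H_{a,K}$ with the following properties.*

(i) *For all $x,x'$ there is $T\in\mathcal F$ such that $Bx-Bx'=T(x-x')$.*

(ii) *$B$ has a zero $p$, and the method has a nonconstant periodic orbit all of whose stages are at distance at least $1/2$ from $p$.*

(iii) *If $S(b)$ has spectral radius less than $1$ whenever $\operatorname{Re}b>0$ and $|b|\le2$, this orbit attracts all nearby states.*

**Proof.** Let $t_0$ be as in Lemma 4.1, and evaluate $\Gamma$ and $\Gamma_l^\pm$ at $(a,t_0)$. Choose $\beta\in\{\pi/3,2\pi/3\}$ so that

$$\tau^{-1}\Gamma\cos\beta<0. \tag{4.6}$$

Put $K'=\beta K/\pi\in\mathbb Z$ and $\vartheta=\frac12\min_l\operatorname{dist}(c_l,\mathbb Z)\in(0,\frac14]$. All limits below are taken as $K\to\infty$. We construct the orbit first and the operator afterwards.

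*Step 1: the filter components.* Working in $\mathbb R^{D+1}$, define

$$R_{n,l}=\sum_{j\in\mathbb Z}\big(Y_{n+jK,l}-Y_{n+jK-K',l}\big),$$

and define states by the same sum. These series converge absolutely by (4.2). By linearity, they form a $K$-periodic solution of (2.1) with

$$F_{n,l}=MR_{n,l}-\chi^K_{n,l}\mathbf e,$$

where $\chi^K_{n,l}$ is the indicator of the condition $n+c_l\in(0,K')+K\mathbb Z$.

The vectors $Z_{n,l}=Y_{n,l}-\chi_{n,l}\mathbf h$ decay geometrically in $|n|$, and

$$R_{n,l}=\chi^K_{n,l}\mathbf h+\sum_j\big(Z_{n+jK,l}-Z_{n+jK-K',l}\big).$$

Thus $\langle a,R_{n,l}\rangle>-t_0$ unless $n$ is within a distance $n_0$ of $0$ or $K'$ modulo $K$, where $n_0$ does not depend on $K$. For fixed $n$, we have $R_{n,l}\to Y_{n,l}$ and $R_{K'+n,l}\to\mathbf h-Y_{n,l}$.

Define $f\in\mathbb C^s$ by

$$f_l=\kappa_1\kappa_2\vartheta\omega\,e^{i\beta}\sum_{n\bmod K}\zeta^{-n}\min\{\langle a,R_{n,l}\rangle+t_0,0\}. \tag{4.7}$$

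Since $\zeta^{-K'}=e^{-2i\beta}$, we obtain $f_l=\kappa_1\kappa_2\vartheta\omega\,(e^{i\beta}\Gamma_l^++e^{-i\beta}\Gamma_l^-+o(1))$. Hence

$$|f|=O(K^{-19/10}),\qquad\operatorname{Re}(\boldsymbol\tau f)=\kappa_1\kappa_2\vartheta\omega\,(\Gamma\cos\beta+o(1)). \tag{4.8}$$

*Step 2: the rotating component.* Consider the following equations for $(b,\upsilon)\in\mathbb C\times\mathbb C^s$:

$$\upsilon=e^{i\omega c_0}\mathbf 1-G_0(e^{i\omega})(b\upsilon+f),\qquad\boldsymbol\tau(b\upsilon+f)=-(e^{i\omega}-1)e^{i\omega c_0}. \tag{4.9}$$

At $(\omega,f)=(0,0)$ they have the solution $(0,\mathbf 1)$. The Jacobian with respect to $(b,\upsilon)$ is invertible there because $\tau\ne0$. The implicit function theorem, (2.3) and (4.8) give a solution with

$$b=-\frac{i\omega+\boldsymbol\tau f}{\tau}+O(\omega^2),\qquad\upsilon_l=e^{i\omega c_l}+o(\omega). \tag{4.10}$$

By (4.6) and (4.8), $\operatorname{Re}b$ is at least a positive constant times $K^{-19/10}$. On the other hand, $|b|^2$ and $\mu$ are $O(K^{-2})$. Therefore $b$ satisfies the last condition in (4.3).

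By (2.2), equations (4.9) imply $\upsilon=-G(\zeta)(b\upsilon+f)$. It follows that (2.1) has a periodic solution in $\mathbb C$ with stages, values and states

$$u_{n,l}=e^{-i\beta}\zeta^n\upsilon_l,\qquad F_n=e^{-i\beta}\zeta^n(b\upsilon+f),\qquad z_n=(\zeta I-V)^{-1}WF_n. \tag{4.11}$$

*Step 3: the operator.* Let $\mathcal I=[\cos\beta,\cos\beta+\vartheta\omega]$, and put

$$\varphi(t)=\min\{\max\{t-\cos\beta,0\},\vartheta\omega\},\qquad\psi(t)=\min\{t+\kappa_1\vartheta\omega t_0,0\}.$$

Define

$$B(u,r)=\Big(bu+\kappa_2\sum_k\psi(\langle a,r^k\rangle)\zeta^k,\ \big(Mr^k-\kappa_1\varphi(\langle u,\zeta^k\rangle)\mathbf e\big)_k\Big). \tag{4.12}$$

The point $p$ with $u=0$ and $r^k=\kappa_1\varphi(0)\mathbf h$ is a zero of $B$, since $\langle a,\mathbf h\rangle>0$.

We claim that, for each $u\in\mathbb C$, at most $4\sqrt K$ indices $k$ satisfy $\langle u,\zeta^k\rangle\in\mathcal I$. If there is such an index, then $|u|\ge1/4$. The cosine of the angle between $u$ and $\zeta^k$ is thus confined to an interval of length at most $\omega$. The corresponding angles form at most two arcs. The length $d\le\pi$ of each satisfies $2d^2/\pi^2\le1-\cos d\le\omega$. Together they contain at most $\sqrt{\pi K}+2$ of the points $\zeta^k$, which proves the claim.

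Both $\varphi$ and $\psi$ have slopes in $[0,1]$, and $\varphi$ is locally constant outside $\mathcal I$. Averaging the slopes along the segment from $x'$ to $x$ gives coefficients $p_k,q_k$ satisfying (4.3). This proves (i).

*Step 4: verification of the orbit.* By (4.10), uniformly in $n,k,l$,

$$\langle u_{n,l},\zeta^k\rangle=\cos\big(\omega(n-k+c_l)-\beta\big)+o(\omega).$$

Modulo $2\pi$, the function $\cos(t-\beta)-\cos\beta$ is positive exactly on $(0,\omega K')$. Its two zeros are the endpoints of this interval, where its slope is $\pm\sqrt3/2$. The points $\omega(n-k+c_l)$ are at distance at least $2\vartheta\omega$ from these zeros. Hence, for large $K$,

$$\langle u_{n,l},\zeta^k\rangle\notin\mathcal I,\qquad\varphi(\langle u_{n,l},\zeta^k\rangle)=\vartheta\omega\,\chi^K_{n-k,l}. \tag{4.13}$$

Combine (4.11) with shifted and rescaled copies of the solution from Step 1. This gives a periodic solution of (2.1) with stages

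$$\Big(u_{n,l},\ \big(\kappa_1\vartheta\omega R_{n-k,l}\big)_k\Big).$$

At such a stage, (4.13) shows that the $k$th filter component of $B$ is

$$\kappa_1\vartheta\omega\big(MR_{n-k,l}-\chi^K_{n-k,l}\mathbf e\big).$$

By (4.7), the first component of $B$ is $e^{-i\beta}\zeta^n(b\upsilon_l+f_l)$. These are exactly the values prescribed in Steps 1 and 2, so we have an orbit of the method applied to $B$. Since $|\upsilon_l|\to1$ and $\zeta\ne1$, (ii) follows.

*Step 5: attraction.* By (4.13), all values of $\varphi$ are locally constant near the orbit. A small perturbation of the filter states therefore obeys a linear recursion that is block triangular with diagonal blocks $S(1)$. The perturbation of the first component obeys the recursion with matrix $S(b)$, with an additional term bounded by a constant times the filter perturbation. Under the hypothesis of (iii), sufficiently small perturbations stay in this neighborhood and decay geometrically. □

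### 4.4. The main theorem

**Theorem 4.1.** *For every $\varepsilon>0$ there is a norm $\|\cdot\|$ on $\ell_2$ with the following properties.*

(a) *It is uniformly convex and uniformly smooth, with moduli of power type.*

(b) *$|x|\le\|x\|\le(1+\varepsilon)|x|$, and $\eta(x,y)=J(x-y)$ satisfies $|\eta(x,y)-(x-y)|\le\varepsilon|x-y|$.*

(c) *For every consistent explicit method with constant coefficients and every $L>0$, there are a strongly accretive $L$-Lipschitz operator $B:\ell_2\to\ell_2$ with a unique zero $p$, and an orbit of the method that does not converge to $p$, even weakly.*

(d) *If $S(b)$ has spectral radius less than $1$ whenever $\operatorname{Re}b>0$ and $|b|\le L$, the orbit in (c) can be chosen nonconstant, periodic and locally attracting.*

**Proof.** List the rational positive vectors of all lengths as $a^1,a^2,\dots$, with each occurring infinitely often. Choose multiples $K_j\to\infty$ of $3$ such that $K_j\ge K_0(a^j)$ and $\epsilon_{K_j}\le\varepsilon$. Identify $\ell_2$ with the Hilbert sum of the spaces $\mathcal H_{a^j,K_j}$, and set

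$$\|x\|^2=\sum_j\|x_j\|_j^2,$$

where $\|\cdot\|_j$ is the norm from Lemma 4.2. The duality map acts componentwise, so (b) follows from Lemma 4.2(i).

To prove (a), first take $x\ne y$ in one summand. Put $R=|x|+|y|$, $t=|x-y|/R$ and $\epsilon=\epsilon_K$, so that $K^5=\epsilon^{-250}$. Lemma 4.2 gives

$$\frac{|Jx-Jy|}R\le\min\{t+\epsilon,\ 2\epsilon^{-250}t\}\le2t^{1/251},$$

$$\frac{\langle Jx-Jy,x-y\rangle}{R^2}\ge\max\{t^2-\epsilon t,\ \epsilon^{250}t^2\}\ge2^{-250}t^{252}.$$

The final inequalities follow by comparing $\epsilon$ with $t^{1/251}$ and with $t/2$, respectively. Summing over the components, with Hölder's inequality in the first case and Jensen's in the second, we obtain for all $x\ne y$ in $\ell_2$

$$|Jx-Jy|\le2|x-y|^{1/251}(|x|+|y|)^{250/251},\qquad\langle Jx-Jy,x-y\rangle\ge\frac{2^{-250}|x-y|^{252}}{(|x|+|y|)^{250}}.$$

Integration along segments gives a modulus of smoothness of power type $252/251$ and a modulus of convexity of power type $252$.

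For (c) and (d), we may assume $L=2$, since a positive factor in $B$ can be absorbed into $Q$ and $W$. If $S(1)$ has spectral radius at least $1$, take $B=I$. A suitable initial state with components on one line then proves (c), and the hypothesis of (d) does not hold.

Otherwise, Lemma 4.1 supplies a vector $a$. Choose $j$ with $a^j=a$ and $K_j$ large enough for Lemma 4.3. Define $B$ by (4.12) on the $j$th summand and as the identity on all the others. By Lemmas 4.2(iii) and 4.3(i), $B$ is $2$-Lipschitz and $K_j^{-2}$-accretive, so its zero is unique. Lemma 4.3(ii) proves (c). Lemma 4.3(iii) proves (d), because the remaining components evolve by the stable matrix $S(1)$. □

**Corollary 4.1.** *For the norm of Theorem 4.1, let $\gamma,L>0$ and let $\theta,\delta$ be real numbers with $\theta+\delta\ne1$. Then Algorithm 1 fails to converge weakly to the solution for some starting points, with $A=0$ and some strongly accretive $L$-Lipschitz $B$ that has a zero. The same holds for the FBF, FRB and extragradient algorithms with any constant step size.*

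**Proof.** For Algorithm 1, take $z_n=(x_n,x_{n-1},x_{n-2})$. The characteristic polynomial of $V$ is $(\xi-1)(\xi^2-\theta\xi-\delta)$, and $\tau=\gamma/(1-\theta-\delta)$. The method is therefore consistent. The other algorithms were treated after Definition 2.1. □

**Remark 4.1.** Corollary 4.1 includes all the parameters $\theta\in[0,1)$ and $\delta\le0$ considered in [9]. It also covers step size rules of the form

$$\gamma_{n+1}=\min\Big\{\gamma_n,\ \varsigma\frac{|x-y|}{|Bx-By|}\Big\},$$

where $\varsigma>0$ and $x,y$ are evaluation points. Such a rule never changes the step size when $L\le\varsigma/\gamma_1$.

**Remark 4.2.** Three difficulties are named in [9, Remark 3.3]: maximality of the sum, single-valuedness of the resolvent, and the loss of the monotonicity inequalities. The first two do not arise in our setting, and Theorem 4.1 shows that the third is a real obstruction. Explicitness is essential, since the proximal point algorithm converges in the same space by Lemma 2.1.

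**Remark 4.3.** Each periodic orbit above lies in one finite-dimensional summand, where (3.1) holds with $\Lambda=2K^5$. Hence the threshold $\sigma_0$ in Theorem 3.1 cannot be bounded below in terms of the distance from the Hilbert norm alone, even if only finite-dimensional spaces are considered.

## 5. Conclusion and future research

The inertial RFB algorithm converges weakly for accretive operators when the duality map satisfies Assumption 3.2 and the parameters are small. Uniform convexity, uniform smoothness and closeness to the Hilbert norm, even taken together, are not enough for this algorithm or for any other consistent explicit method with constant coefficients.

Several questions remain open. Our theorems do not decide the case of the spaces $L^p$ with $p\ne2$, or of general 2-uniformly smooth spaces. We do not know whether (3.2) can be omitted when $A\ne0$, and we have not optimized $\sigma_0$. Theorem 4.1 does not cover vanishing step sizes, growing inner loops, or methods that evaluate the duality map.

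## Acronyms

| | |
|---|---|
| FBF | Forward–backward–forward |
| FRB | Forward-reflected–backward |
| RFB | Reflected–forward–backward |
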